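# Causal Closure: Trajectory Enclosures Beyond the Kantorovich Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

GreenCert encloses an optimizer trajectory using a bound $\kappa$ on the $\ell^2$ gain of its Green operator, bounds on Jacobian drift near a reference path, and a bound $Y$ on the propagated forcing. Its closure test is of Newton–Kantorovich type. We prove a stronger enclosure from the same inputs: on the domain of the derivative bounds, the error at every update is controlled by the worst case of a scalar recursion. No small-gain condition is needed, and a conservative version costs constant scalar work per update.

When the loop gain $\theta$ is below one and the derivative domain is large enough, the admissible forcing, uniformly in the horizon, rises from $(1-\theta)^2/(2\nu)$ to $\sqrt{2(3+\theta)/3}\,(1-\theta)^{3/2}/\nu$. Here $\nu$ is $\kappa$ times the drift constant. One-variable gradient descent shows that the exponent $3/2$ is optimal whenever $1-\theta\ge\kappa^{-2}$. For a fixed window we determine the exact worst-case state error in the limit of large $\kappa$, with the products of gain and drift held fixed. An additional bound on short propagators gives a further improvement for small learning rates.

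## 1 Introduction

A verifier can abstain even though its bounds already imply the requested guarantee. The loss then lies in the closure test, and removing it requires no further derivative evaluations. This paper asks how much can be concluded from the inputs of the enclosure theorem in GreenCert (Anonymous, 2026, Theorem 1).

That theorem looks for a ball of error sequences that the nonlinear error equation maps into itself. With loop gain $\theta$, scaled drift $\nu$ and forcing $Y>0$, such a ball requires
$$\theta<1,\qquad \nu Y\le \tfrac12(1-\theta)^2. \tag{1}$$
This is the Kantorovich threshold, and it is optimal for general nonlinear equations. A training trajectory has more structure, because each error is caused only by earlier errors. GreenCert uses this order to identify the fixed point, but not to estimate it.

Our main result uses it in the estimate. Among all the ways in which a causal operator can distribute error over times and coordinates, the worst for a given state passes through a single chain of times. The high-dimensional problem therefore reduces to a scalar one, with no loss in the gain. The reduction permits time-dependent constants and any loop gain.

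For $\theta<1$ and a large enough derivative domain, it replaces (1) by
$$(\nu Y)^2\le \tfrac23(3+\theta)(1-\theta)^3. \tag{2}$$
The admissible forcing grows by a factor of at least $2\sqrt2/\sqrt{1-\theta}$. For every domain radius, each certificate of the earlier theorem is retained, including its $\ell^2$ bound. Matching examples show that, for large $\kappa$, no horizon-independent test on the same inputs can improve the forcing in (2) by much more than a factor $2/\sqrt3$.

Section 2 fixes the hypotheses. Section 3 states the enclosures, and Section 4 gives their sharpness and a numerical comparison. The appendices contain all proofs.

## 2 Verification problem

Let $x_{t+1}=G(x_t)$, where $G:\mathbb R^d\to\mathbb R^d$ is differentiable. Fix a checkpoint $x_a$ and a reference $c_0=x_a,c_1,\dots,c_H$. Following Anonymous (2026), put
$$s_j=G(c_j)-c_{j+1},\qquad J_j=DG(c_j),\qquad N_j(v)=G(c_j+v)-G(c_j)-J_jv.$$
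The Green operator $K$ sends $(u_0,\dots,u_{H-1})$ to $(w_1,\dots,w_H)$, where $w_0=0$ and $w_{j+1}=J_jw_j+u_j$. Norms of states and sequences are Euclidean.

A computed signed response $\tilde z$, with $\tilde z_0=0$, corrects the reference. Write $q_j=N_j(\tilde z_j)$. The quantity to be enclosed is
$$e_j=x_{a+j}-c_j-\tilde z_j .$$

**Assumption A.** There are nonnegative constants such that
$$\|K\|\le\kappa,\qquad \|\tilde z_j\|\le p_j,\qquad \|Ks-\tilde z\|\le\alpha,\qquad \|Kq\|\le\beta,\qquad \alpha+\beta\le Y,$$
and $\|DG(c_j+v)-J_j\|\le M_j\|v\|$ whenever $1\le j<H$ and $\|v\|\le\rho$.

The diagonal blocks of $K$ are identities, so $\kappa\ge1$. We say that the data are *constant* if $M_j=M$ and $p_j=p$. Define
$$\varphi_j(a)=M_j\left(p_ja+\tfrac12a^2\right),\qquad \theta=\kappa\max_{1\le j<H}M_jp_j,\qquad \nu=\kappa\max_{1\le j<H}M_j,\qquad k(a)=\theta+\tfrac12\nu a .$$

For constant data, Assumption A is the hypothesis of GreenCert's Theorem 1. That theorem gives $\|e\|\le E$ whenever
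$$p+E\le\rho,\qquad Y+k(E)E\le E. \tag{3}$$
Its time-dependent refinement, Eq. (18) of that paper, has the same form with the above $\theta$ and $\nu$.

## 3 Causal closure

**A one-dimensional example.** Take $a_{j+1}=\theta a_j+b_{j+1}$ with $a_0=0$, $0\le\theta<1$ and $\|b\|\le Y$. Slowly varying forcing on a long window brings $\|a\|$ close to $Y/(1-\theta)$. By Cauchy–Schwarz, however, no single state exceeds $Y/\sqrt{1-\theta^2}$. At $\theta=0.99$ these bounds are $100Y$ and about $7.1Y$. A Taylor remainder depends on the individual state, but test (3) evaluates it at the sequence norm. We show that the smaller scale governs every system with the same gain.

### 3.1 Comparison with a scalar chain

A *chain ending at $n$* is a set of times $1\le j_1<\dots<j_m=n$. Given a gain $g\ge0$ and forcing $b\in[0,\infty)^m$, its values are
$$a_1=b_1,\qquad a_{i+1}=g\,\varphi_{j_i}(a_i)+b_{i+1}. \tag{4}$$
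Let $R_n(g,Y)$ be the largest terminal value $a_m$ over all such chains and all $b$ with $\|b\|\le Y$. For constant data it suffices to use the chain $1,\dots,n$, since a shorter chain can be padded with initial zeros.

**Theorem 1 (Causal trajectory enclosure).** *Under Assumption A, suppose that $p_j+R_j(\kappa,Y)\le\rho$ for $1\le j<H$. Then*
$$\|e_n\|\le R_n(\kappa,Y)\qquad(1\le n\le H).$$

The only test is that the tube stays in the derivative domain. In particular, $\theta\ge1$ is allowed. Appendix A.1 proves the reduction to a chain, and Appendix A.2 applies it.

### 3.2 Radii in linear time

The maximization defining $R_n$ need not be performed. Set
$$r_1=Y,\qquad r_n^2=Y^2+\max_{1\le i<n}\big(\kappa\varphi_i(r_i)\big)^2 . \tag{5}$$
A running maximum gives all the radii in $O(H)$ scalar operations. Upward rounding preserves their validity.

**Theorem 2 (Square-sum radii).** *For all nonnegative $M_j,p_j,Y$ and every $n$,*
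$$R_n(\kappa,Y)\le r_n\le R_n\big(\kappa,\tfrac{13}{4}Y\big).$$
*Consequently, under Assumption A, if $p_j+r_j\le\rho$ for $1\le j<H$, then $\|e_n\|\le r_n$ for $1\le n\le H$.*

Thus forcing and feedback may be added in squares. Relative to Theorem 1, the recursion loses at most a factor $13/4$ in the forcing, whatever the horizon and the time dependence. If $\theta\ge1$, test (3) rejects every $Y>0$. Recursion (5) accepts all sufficiently small $Y$, provided that each $p_j<\rho$.

### 3.3 Horizon-independent closure

Suppose that $\theta<1$ and $\nu>0$. Put $r_*=2(1-\theta)/\nu$, so that $k(r_*)=1$, and define
$$V(r)=\int_0^r2t\big(1-k(t)^2\big)\,dt=(1-\theta^2)r^2-\tfrac23\theta\nu r^3-\tfrac18\nu^2r^4 .$$

**Theorem 3 (Three-halves threshold).** *Let $\theta<1$ and $\nu>0$.*

*(a) Under Assumption A, suppose that*
$$0\le r\le r_*,\qquad \max_jp_j+r\le\rho,\qquad Y^2\le V(r). \tag{6}$$
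*Then $\max_n\|e_n\|\le r$. If $r<r_*$, then also $\|e\|\le Y/(1-k(r))$.*

*(b) For constant data, let $Y_*=\sup\{Y:\sup_nR_n(\kappa,Y)<\infty\}$. Then*
$$\tfrac23(3+\theta)(1-\theta)^3\le(\nu Y_*)^2\le\tfrac83(1-\theta)^3. \tag{7}$$
*If $Y<Y_*$, Assumption A holds, and $p+r_*Y/Y_*\le\rho$, then*
$$\max_n\|e_n\|\le r_*\frac{Y}{Y_*},\qquad \|e\|\le\frac{Y}{(1-\theta)(1-Y/Y_*)} .$$

Taking $r=r_*$ in (6) gives (2). The two ends of (7) differ by a factor of at most $4/3$, and their ratio tends to one as $\theta\to1$.

Part (a) contains the earlier theorem. If $E$ satisfies (3) and $Y>0$, then $k(E)<1$ and
$$V(E)\ge(1-k(E)^2)E^2\ge(1-k(E))^2E^2\ge Y^2 .$$
So $r=E$ satisfies (6), and $\|e\|\le Y/(1-k(E))\le E$. For $Y=0$, Theorem 1 gives $e=0$.

### 3.4 Small learning rates

When errors grow slowly, a large error must be visible over many updates. One additional bound lets the verifier use this fact. Let
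$$f_j=G(c_j+\tilde z_j)-c_{j+1}-\tilde z_{j+1}$$
be the defect of the corrected reference. GreenCert's implemented choices of $\alpha$ and $\beta$, which multiply residual norms by $\kappa$, satisfy $\kappa\|f\|\le\alpha+\beta$.

**Theorem 4 (Closure with short propagators).** *Suppose that Assumption A holds and $\kappa\|f\|\le Y$. Let $L\ge1$ be an integer and $\Lambda\ge1$, with $4\Lambda L\le\kappa$ and*
$$\|J_{n-1}\cdots J_i\|\le\Lambda\qquad(1\le i<n\le H,\ n-i<L).$$
*If $r\ge0$ satisfies $\max_jp_j+r\le\rho$, $k(r)<1$ and*
$$\tfrac53\Lambda Y\le r\sqrt{L\,(1-k(r)^2)},$$
*then $\max_n\|e_n\|\le r$. In particular, for $\theta<1$ and $\nu>0$, the radius $r=(1-\theta)/\nu$ is valid whenever it fits in the domain and*
$$\nu Y\le\frac{\sqrt L}{2\Lambda}(1-\theta)^{3/2}. \tag{8}$$

For gradient descent with step $\eta$ and Hessian norms at most $\Gamma$ along the reference, one may take $\Lambda=3$ and $L=\lfloor\min\{1/(\eta\Gamma),\kappa/12\}\rfloor$, provided that $L\ge1$.

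To see the effect, let $\kappa$ and $H$ scale as $1/\eta$, let $M$ and each defect scale as $\eta$, and keep $p$ and $\Gamma$ fixed. Then $Y$ scales as $\eta^{-1/2}$, so (1) eventually fails. Both sides of (8) grow at the same rate. Appendix B.3 shows that the order of (8) is attained by an example with $L$ proportional to $\kappa$.

### 3.5 Output guarantees

GreenCert's margin and persistent-event arguments need only a radius at each state, so all the radii above can be used in them. Theorems 1–3 need no additional operator products or random probes. If $\kappa$ is a randomized bound, their conclusions hold on the same probability event.

## 4 Results

### 4.1 Worst-case optimality

A Green operator transmits an injection to the next state with gain exactly one. Amplification takes at least two updates. Let $R_n^{\rm sep}$ be defined like $R_n$, using only chains with $j_{i+1}-j_i\ge2$. For constant data, $R_n^{\rm sep}=R_{\lceil n/2\rceil}$.

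Fix $H,\kappa,\rho,Y$ and the sequences $M_j,p_j$. Let $W_n$ be the supremum of $\|e_n\|$ over all dimensions, maps, references and responses satisfying Assumption A. This is the smallest radius that any valid theorem can deduce from these numbers.

**Theorem 5 (Sharpness).**

*(a) If $\kappa\ge H+1$, then $W_n\ge R_n^{\rm sep}(\kappa-H,Y)$. For constant data and every $\kappa\ge1$,*
$$W_n\ge R_{\lceil n/2\rceil}(g,Y),\qquad g=\max\{1,\kappa-1/\kappa\}.$$
*Each of these lower bounds is attained by gradient descent on a smooth loss in one variable.*

*(b) Define recursively*
$$\bar R_n=R_n^{\rm sep}\Big(\kappa+1,\ Y+\Big(\sum_{1\le i<n}\varphi_i(\bar R_i)^2\Big)^{1/2}\Big).$$
*If $p_j+\bar R_j\le\rho$ for $1\le j<H$, then $W_n\le\bar R_n$ for all $n\le H$.*

*(c) Let $\kappa\to\infty$ with $H,\rho,Y,p_j$ and the products $\kappa M_j$ fixed. Then $R_n^{\rm sep}(\kappa,Y)$ does not depend on $\kappa$. If $p_j+R_j^{\rm sep}(\kappa,Y)<\rho$ for $1\le j<H$, then*
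$$W_n\longrightarrow R_n^{\rm sep}(\kappa,Y)\qquad(1\le n\le H).$$

For constant data with $\theta<1$ and $M>0$, combine part (a) with Theorem 3(b) at gain $g$. This gives
$$(gMY)^2>\tfrac83(1-gMp)^3\quad\Longrightarrow\quad W_H\to\infty\ \text{ as }H\to\infty. \tag{9}$$

If $1-\theta\ge\kappa^{-2}$, then $g\ge0.6\kappa$ and $1-gMp\le2(1-\theta)$. In that range, for $\rho\ge p+r_*$, the true horizon-independent threshold is therefore of order $(1-\theta)^{3/2}/\nu$. Its leading constant is $\sqrt{8/3}$ in the limit $\kappa\to\infty$ followed by $\theta\to1$.

### 4.2 Comparison with the quadratic test

Table 1: Largest admissible $\nu Y$ when the derivative domain is not binding. The last column is the upper bound from (9) as $\kappa\to\infty$. The third column is rounded down and the last is rounded up.

| $\theta$ | GreenCert, (1) | Theorem 3, (2) | Bound for any horizon-independent test |
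|---|---|---|---|
| 0 | 0.5 | 1.414 | 1.633 |
| 0.5 | 0.125 | 0.540 | 0.578 |
| 0.9 | 0.005 | 0.0509 | 0.0517 |
| 0.99 | 0.00005 | 0.00163 | 0.00164 |

The coefficients displayed by Anonymous (2026) give two illustrations. The million-parameter case in its Table 15 has $\theta\approx0.01475$ and $\nu Y\approx5.391\times10^{-4}$. Multiplying the gain bound by $\lambda$ multiplies these by $\lambda$ and $\lambda^2$. Condition (1) fails at $\lambda=21.1$, while (2) still holds at $\lambda=32$.

The abstaining long-window seed in its Appendix E.3.2 has $\theta\approx0.489$ and $\nu Y\approx3.5$. Theorem 3 does not rescue it. The upper bound from (9) is about $0.60$, so no horizon-independent test on these scalars could do so. Both illustrations use rounded published values and are not new certificates.

## 5 Related work and scope

The closest result is Theorem 1 of Anonymous (2026), from which we take the setting and the signed error equation. Its test belongs to the Newton–Kantorovich and radii-polynomial family (Kantorovich & Akilov, 1982; Lessard & Reinhardt, 2014). Recent formal and finite-horizon treatments use tests of the same type (Wang et al., 2026; Huang & Song, 2026, Proposition 5.2). The equation $E=Y+\theta E+\nu E^2/2$ shows that (1) is optimal for general operators. That equation feeds an error back into itself at the same time, which a trajectory cannot do.

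Causal truncation is standard in small-gain theory (Zames, 1966), and local versions bound a feedback signal in the norm used for the gain (Ho, 2020). Storage functions give a classical route from energy bounds to state bounds (Willems, 1972), and the square-sum estimate in Theorem 2 is close in spirit to that method. The new statements here are the lossless reduction to one nonlinear chain, the resulting threshold, and the matching worst cases.

Three proof ideas come from elsewhere. Moving a concave-cost flow to an extreme flow is the method of Zangwill (1968). The minimal forcing energy needed to cross a barrier, and its estimate by a reversed orbit, are familiar from Freidlin & Wentzell (2012). The averaging step in Theorem 4 follows the argument of Datko (1972).

Our optimality statements concern the error at individual states, as a function of $\kappa$, $M_j$, $p_j$, $\rho$ and the total $\alpha+\beta$. They do not identify the best $\ell^2$ radius, and for finite $\kappa$ they give two-sided bounds. Methods that use further information can do better on a particular trajectory. Examples are componentwise bounds (Van Vleck, 2000) and quadratic constraints built from the full linearization (Seiler & Venkataraman, 2023). No neural experiments were run for this paper.

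## 6 Conclusion

Within the derivative domain, a causal $\ell^2$ gain affects the peak error no more than a scalar gain of the same size. This removes the small-gain requirement from finite-window enclosure and raises the horizon-independent threshold from order $(1-\theta)^2$ to order $(1-\theta)^{3/2}$. With chains separated by two updates, the comparison gives the exact worst case in the large-gain limit.

## References

Anonymous. GreenCert: Signed-response verification of neural training trajectories. Submission to ICLR 2027, 2026.

R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis*, 3:428–445, 1972.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

D. Ho. A system level approach to discrete-time nonlinear systems. arXiv:2004.08004, 2020.

P. C. Huang and Z. Song. Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems. arXiv:2606.17762, 2026.

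L. V. Kantorovich and G. P. Akilov. *Functional Analysis*. Pergamon, second edition, 1982.

J.-P. Lessard and C. Reinhardt. Rigorous numerics for nonlinear differential equations using Chebyshev series. *SIAM Journal on Numerical Analysis*, 52:1–22, 2014.

P. Seiler and R. Venkataraman. Trajectory-based robustness analysis for nonlinear systems. arXiv:2302.05604, 2023.

E. S. Van Vleck. Numerical shadowing using componentwise bounds and a sharper fixed point result. *SIAM Journal on Scientific Computing*, 22:787–801, 2000.

F. Wang, K. Mischaikow, and M. Gameiro. A Lean 4 framework for the radii polynomial method. arXiv:2610.02335, 2026.

J. C. Willems. Dissipative dynamical systems, part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, part I. *IEEE Transactions on Automatic Control*, 11:228–238, 1966.

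W. I. Zangwill. Minimum concave cost flows in certain networks. *Management Science*, 14:429–450, 1968.

## A Enclosure theorems

### A.1 Reduction to one chain

**Lemma 1 (Chain reduction).** *Let $D\ge1$ be an integer, and let $F_i(a)=\lambda_ia+\mu_ia^2$ with $\lambda_i,\mu_i\ge0$. Suppose that nonnegative numbers $a_j,w_j,y_j$, $1\le j\le n$, satisfy*
$$a_j\le w_j+y_j,\qquad \sum_{j=1}^{l}w_j^2\le\sum_{i=1}^{l-D}F_i(a_i)^2\quad(1\le l\le n). \tag{10}$$
*Then there are times $j_1<\dots<j_m=n$, with gaps at least $D$, and $b\in[0,\infty)^m$ with $\|b\|\le\|y\|$, such that*
$$A_1=b_1,\qquad A_{i+1}=F_{j_i}(A_i)+b_{i+1}$$
*ends at $A_m=a_n$.*

*Proof.* Decreasing $w_j$ and $y_j$ preserves the second inequality in (10), so we may assume that $a_j=w_j+y_j$. Write $y_j=t_ja_j$ and $w_j=(1-t_j)a_j$, where $t_j\in[0,1]$ and $t_j=1$ exactly when $w_j=0$.

*Routing.* Regard $F_i(a_i)^2$ as a supply and $w_j^2$ as a demand. Meet the demands in increasing order of $j$, drawing on
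$$P_j=\{i: 1\le i\le j-D,\ F_i\not\equiv0\}.$$
By (10), enough supply remains at every step. We obtain numbers $T_{ji}\ge0$, supported on $i\in P_j$, with
$$\sum_iT_{ji}=w_j^2,\qquad \sum_jT_{ji}\le F_i(a_i)^2 .$$
For each $j$ with $t_j<1$, the row $\pi^0_{ji}=T_{ji}/w_j^2$ is a probability vector on $P_j$.

*Cost of a routing.* If $F_i\not\equiv0$, the function
$$x\mapsto F_i(\sqrt x)^2=\lambda_i^2x+2\lambda_i\mu_ix^{3/2}+\mu_i^2x^2$$
is a convex increasing bijection of $[0,\infty)$. Its inverse $\psi_i$ is concave and increasing, with $\psi_i(0)=0$. If $F_i\equiv0$, put $\psi_i\equiv0$.

Let $\pi$ be any family of probability vectors $\pi_j$ on $P_j$, indexed by the $j$ with $t_j<1$. Define, backward in time,
$$x_n=a_n^2,\qquad x_i=\psi_i\Big(\sum_{j>i:\ t_j<1}\pi_{ji}(1-t_j)^2x_j\Big),\qquad C(\pi)=\sum_{j=1}^nt_j^2x_j .$$
For $\pi=\pi^0$, downward induction gives $x_i\le a_i^2$. Indeed, if this holds for all later indices, the argument of $\psi_i$ is at most $\sum_jT_{ji}\le F_i(a_i)^2$. Hence $C(\pi^0)\le\|y\|^2$.

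*Passing to vertices.* Fix every row except $\pi_l$. The numbers $x_j$ with $j\ge l$ do not depend on $\pi_l$. Each $x_i$ with $i<l$ is concave in $\pi_l$, again by downward induction. The argument of $\psi_i$ is an affine function of $\pi_l$ plus a nonnegative combination of concave functions, and $\psi_i$ is concave and nondecreasing.

Thus $C$ is concave in $\pi_l$, and we can replace $\pi_l$ by a vertex of its simplex without increasing $C$. Do this for each row in turn.

Every $j$ with $t_j<1$ now has a single predecessor. Follow predecessors from $n$ until an index with $t_j=1$ is reached, and list the visited indices as $j_1<\dots<j_m=n$. Downward induction gives $x_i=0$ off this chain. On the chain,
$$F_{j_i}\big(\sqrt{x_{j_i}}\big)=(1-t_{j_{i+1}})\sqrt{x_{j_{i+1}}} .$$
Set $A_i=\sqrt{x_{j_i}}$ and $b_i=t_{j_i}A_i$. These satisfy the required recursion, with $A_m=a_n$ and $\|b\|^2=C(\pi)\le\|y\|^2$. □

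### A.2 Proof of Theorem 1

The error $h_j=x_{a+j}-c_j$ satisfies $h_{j+1}=J_jh_j+s_j+N_j(h_j)$. Therefore
$$e=y+Ku,\qquad y=(Ks-\tilde z)+Kq,\qquad u_j=N_j(\tilde z_j+e_j)-N_j(\tilde z_j), \tag{11}$$
where $\|y\|\le Y$ and $u_0=0$. If $p_j+\|e_j\|\le\rho$, the mean value inequality gives
$$\|u_j\|\le\int_0^1M_j\big(p_j+t\|e_j\|\big)\|e_j\|\,dt=\varphi_j(\|e_j\|). \tag{12}$$

Assume inductively that $\|e_j\|\le R_j(\kappa,Y)$ for $j<n$. Then (12) holds at all these times. For $l\le n$, the first $l$ blocks of $Ku$ are unchanged when $u_l,u_{l+1},\dots$ are set to zero. Hence
$$\sum_{j=1}^{l}\|(Ku)_j\|^2\le\kappa^2\sum_{i=1}^{l-1}\varphi_i(\|e_i\|)^2 .$$
Apply Lemma 1 with $D=1$ and $F_i=\kappa\varphi_i$ to the numbers $\|e_j\|$, $\|(Ku)_j\|$ and $\|y_j\|$. It gives $\|e_n\|\le R_n(\kappa,Y)$. □

Only (11), (12) and causality were used. The proof therefore also covers GreenCert's parameter-projected remainders and its represented initial offset, which supply these same relations.

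### A.3 Proof of Theorem 2

The case $Y=0$ is immediate, so let $Y>0$.

*First inequality.* Consider a chain with $\|b\|\le Y$, and put $B_i=\|(b_1,\dots,b_i)\|$. We claim that $a_i\le r_{j_i}B_i/Y$. This holds for $i=1$ because $r_{j_1}\ge Y$. Since $\varphi_j(ta)\le t\varphi_j(a)$ for $0\le t\le1$, Cauchy–Schwarz gives
$$a_{i+1}\le\frac{\kappa\varphi_{j_i}(r_{j_i})}{Y}B_i+b_{i+1}\le\frac{\sqrt{\kappa^2\varphi_{j_i}(r_{j_i})^2+Y^2}}{Y}\,B_{i+1}\le\frac{r_{j_{i+1}}}{Y}B_{i+1}.$$
The claim follows, and with it $R_n(\kappa,Y)\le r_n$.

*Second inequality.* Follow maximizers in (5) backward from $n$ until the maximum is zero or empty. This produces a chain ending at $n$. Write $\varrho_i=r_{j_i}$ and $F_i=\kappa\varphi_{j_i}$, so that
$$\varrho_1=Y,\qquad \varrho_{i+1}^2=Y^2+F_i(\varrho_i)^2,\qquad F_i(\varrho_i)>0\quad(1\le i<m).$$

Define $\ell_i>0$ by $\exp(-\ell_i)=F_i(\varrho_i)/\varrho_{i+1}$, and set $\ell_0=\infty$. Let $\gamma_i\in[0,1]$ be the share of the quadratic term in $F_i(\varrho_i)$. The normalized values $x_i=a_i/\varrho_i$ satisfy $x_1=b_1/Y$ and
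$$x_{i+1}=\exp(-\ell_i)\,x_i(1-\gamma_i+\gamma_ix_i)+\sqrt{1-\exp(-2\ell_i)}\ \frac{b_{i+1}}{Y}. \tag{13}$$
We must reach $x_m\ge1$ with $\|b\|\le13Y/4$.

Choose $t\in\{1,\dots,m\}$ to maximize $\sum_{i=t}^{m-1}(\gamma_i/2-\ell_i)$. Put $S_i=\sum_{l=i}^{t-1}\ell_l$, so that $S_t=0$ and $S_0=\infty$. Maximality gives
$$\sum_{l=i}^{t-1}\gamma_l\le2S_i\quad(1\le i\le t),\qquad \sum_{l=t}^{i-1}\big(\gamma_l/2-\ell_l\big)\ge0\quad(t\le i\le m). \tag{14}$$
We apply all the forcing up to time $t$ and none afterward.

Dropping the nonnegative terms $\gamma_ix_i$ in (13) gives $x_t\ge\sum_{i=1}^t\sigma_ib_i/Y$, where
$$\sigma_i=\sqrt{1-\exp(-2\ell_{i-1})}\,\exp(-S_i)\prod_{l=i}^{t-1}(1-\gamma_l).$$
By (14), the product is at least $(1-2S_i)_+$. Consequently
$$\sigma_i^2\ge\big(\exp(-2S_i)-\exp(-2S_{i-1})\big)(1-2S_i)_+^2\ge\int_{S_i}^{S_{i-1}}2\exp(-2v)(1-2v)_+^2\,dv .$$
Summing over $i$,
$$\|\sigma\|^2\ge\int_0^1\exp(-v)(1-v)^2\,dv=1-2\exp(-1)>0.264 .$$
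Choose $(b_1,\dots,b_t)$ proportional to $\sigma$, with norm $13Y/4$. Then $x_t>1.66>\exp(1/2)$.

For $i\ge t$, use $1-\gamma+\gamma x\ge x^\gamma$. As long as $\log x_i\ge1/2$, Eq. (13) gives
$$\log x_{i+1}\ge\log x_i+\gamma_i/2-\ell_i .$$
The second inequality in (14) now shows by induction that $\log x_i\ge1/2$ for all $t\le i\le m$. Thus $a_m\ge\varrho_m=r_n$.

The last assertion of the theorem follows from the first inequality and Theorem 1. □

### A.4 Proof of Theorem 3

*(a)* The function $1-k^2$ is decreasing on $[0,\infty)$. Hence, for all $a,a'\ge0$,
$$V(a')-V(a)\le\big(1-k(a)^2\big)(a'^2-a^2)\le\big(a'-k(a)a\big)^2. \tag{15}$$
The difference between the last two expressions is $(k(a)a'-a)^2$.

Since $\kappa\varphi_j(a)\le k(a)a$, every chain is dominated by the recursion
$$a_0=0,\qquad a_{i+1}=k(a_i)a_i+b_{i+1}.$$
Suppose that this recursion first exceeds $r$ at step $l$. For $i<l$, Eq. (15) gives $b_i^2\ge V(a_i)-V(a_{i-1})$. At step $l$ we have $b_l>r-k(a_{l-1})a_{l-1}\ge0$, because $a_{l-1}\le r\le r_*$. Applying (15) with $a'=r$ gives $b_l^2>V(r)-V(a_{l-1})$. Summation yields $\|b\|^2>V(r)\ge Y^2$, a contradiction.

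Thus $R_n(\kappa,Y)\le r$ for every $n$, and Theorem 1 gives $\max_n\|e_n\|\le r$. Equations (11) and (12) then give $\|e\|\le Y+k(r)\|e\|$, which proves the sequence bound.

*(b)* Direct evaluation gives $\nu^2V(r_*)=\frac23(3+\theta)(1-\theta)^3$. The bound on $R_n$ just proved therefore gives the lower bound in (7).

For the upper bound, multiply all values and forcing terms by $\nu/2$, and put $\varepsilon=1-\theta$. The unforced recursion becomes
$$a\mapsto a-d(a),\qquad d(a)=a(\varepsilon-a).$$
Its orbits tend to zero from $(0,\varepsilon)$ and to infinity from $(\varepsilon,\infty)$. It suffices to cross $\varepsilon$ with squared forcing at most $\frac23\varepsilon^3$ plus an arbitrarily small excess.

Let $0<\delta<\varepsilon$, $t_0=\varepsilon-\delta$, $d_i=d(t_i)$ and $t_{i+1}=t_i-d_i$. Drive the chain through the values
$$t_N,\ t_{N-1},\ \dots,\ t_0,\ \varepsilon+\delta .$$
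The first step needs forcing $t_N$, and the last needs $2\delta+d_0$. The step from $t_{i+1}$ to $t_i$ needs $t_i-t_{i+2}=d_i+d_{i+1}$. Since $d$ is concave, the trapezoid inequality gives
$$(d_i+d_{i+1})^2=2d_i(d_i+d_{i+1})+d_{i+1}^2-d_i^2\le4\int_{t_{i+1}}^{t_i}d(a)\,da+d_{i+1}^2-d_i^2 .$$
The total squared forcing is therefore at most
$$4\int_0^\varepsilon d(a)\,da+t_N^2+d_N^2+(2\delta+d_0)^2 .$$
The first term equals $\frac23\varepsilon^3$. The others become arbitrarily small when $\delta$ is taken small and then $N$ large. Undoing the scaling proves the upper bound in (7).

Finally, let $0<Y<Y'<Y_*$. Then $R_n(\kappa,Y')\le r_*$ for every $n$, since a larger value would diverge without further forcing. Multiplying $b$ by $Y'/Y$ multiplies each chain value by at least $Y'/Y$. Hence $R_n(\kappa,Y)\le r_*Y/Y'$. Let $Y'\uparrow Y_*$ and argue as in (a), using
$$1-k(r_*Y/Y_*)=(1-\theta)(1-Y/Y_*).$$
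The case $Y=0$ is immediate. □

### A.5 Proof of Theorem 4

With $u$ as in (11), the error satisfies $e_{j+1}=J_je_j+f_j+u_j$. Assume inductively that $\|e_j\|\le r$ for $j<n$, and abbreviate $k=k(r)$. By (12), $\|u_j\|\le k\|e_j\|/\kappa$ for $j<n$.

Write $\Phi(j,i)=J_{j-1}\cdots J_i$, with $\Phi(i,i)=I$. Put $t=\max\{n-L+1,0\}$ and $v_j=\Phi(j,t)e_t$ for $t\le j\le n$. If $t=0$, then $v=0$.

If $t\ge1$, apply $K$ to the input that equals $f_i+u_i$ for $i<t$ and vanishes afterward. Its first $n$ outputs are $e_1,\dots,e_{t-1},v_t,\dots,v_n$. With $S=\sum_{j<t}\|e_j\|^2$, Cauchy–Schwarz gives
$$S+\sum_{j=t}^n\|v_j\|^2\le\big(Y+k\sqrt S\big)^2\le\frac{Y^2}{1-k^2}+S .$$
Each of the $L$ terms satisfies $\|v_n\|\le\Lambda\|v_j\|$. In both cases, therefore,
$$\|v_n\|\le\frac{\Lambda Y}{\sqrt{L(1-k^2)}} .$$

The difference $e_n-v_n=\sum_{i=t}^{n-1}\Phi(n,i+1)(f_i+u_i)$ has fewer than $L$ terms. Using $4\Lambda L\le\kappa$,
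$$\|e_n-v_n\|\le\frac{\Lambda}{\kappa}\big(\sqrt L\,Y+Lr\big)\le\frac{Y}{4\sqrt L}+\frac r4 .$$
Since $\Lambda\ge1$, we conclude that
$$\|e_n\|\le\frac54\,\frac{\Lambda Y}{\sqrt{L(1-k^2)}}+\frac r4\le r .$$

For $r=(1-\theta)/\nu$ we have $1-k^2\ge\frac34(1-\theta)$. Condition (8) then suffices, because $\frac35\cdot\frac{\sqrt3}{2}>\frac12$. □

## B Sharpness

### B.1 Realization by gradient descent

**Lemma 2 (Scalar realization).** *Prescribe scalars $J_j$ whose Green operator has norm at most $\kappa$, a vector $y$ with $\|y\|\le Y$, and a set $\mathcal A\subseteq\{1,\dots,H-1\}$. Let $e$ solve $e=y+Ku$, where $u_j=\varphi_j(e_j)$ on $\mathcal A$ and $u_j=0$ elsewhere. Suppose that $e_j\ge0$ on $\mathcal A$. Then $e$ is the error of gradient descent on a smooth loss in one variable, for a reference and response satisfying Assumption A with $\alpha=Y$ and $\beta=0$. The corrected reference has defect $K^{-1}y$.*

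*Proof.* Choose a smooth function $\chi:\mathbb R\to[-1,1]$ with $\chi=1$ on $[1,\infty)$ and $\int_0^1t\chi(t)\,dt=0$. For $j\in\mathcal A$, set
$$N_j(v)=M_j\int_0^vt\,\chi(t/p_j)\,dt$$
if $p_j>0$, and $N_j(v)=M_jv^2/2$ if $p_j=0$. Set $N_j=0$ for all other $j$. Then $|N_j'(v)|\le M_j|v|$ and $N_j(0)=N_j(p_j)=0$. On $\mathcal A$ we also have $N_j(p_j+a)=\varphi_j(a)$ for $a\ge0$.

Take $\tilde z_j=p_j$ for $j\ge1$ and $s=K^{-1}(\tilde z+y)$. Choose $B>\rho$ larger than every $p_j+|e_j|$, and put $c_j=3Bj$. On disjoint intervals, define
$$G(c_j+v)=c_{j+1}+s_j+J_jv+N_j(v)\qquad(|v|\le B,\ 0\le j<H),$$
and extend $G$ smoothly to $\mathbb R$.

Then $q=0$ and $Ks-\tilde z=y$, and the trajectory from $c_0$ is $c_j+\tilde z_j+e_j$. The defect of $c+\tilde z$ is $s-K^{-1}\tilde z=K^{-1}y$. For any $\eta>0$, the map $G$ is gradient descent with step $\eta$ on the loss $\eta^{-1}\int_0^x(t-G(t))\,dt$. □

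### B.2 Proof of Theorem 5

*(a)* Take a maximizing chain and forcing for $R_n^{\rm sep}(g',Y)$, where $g'=\kappa-H\ge1$. Let $\mathcal A=\{j_1,\dots,j_{m-1}\}$. Put $y_{j_i}=b_i$, and let $y$ vanish elsewhere.

For a link of length $\Delta=j_{i+1}-j_i\ge2$, set
$$(\omega_1,\dots,\omega_\Delta)=\big(1,\sqrt{g'},\dots,\sqrt{g'},g'\big),\qquad J_{j_i+l}=\omega_{l+1}/\omega_l\quad(1\le l<\Delta).$$
Set every other $J_j$ to zero. Then $K$ is block diagonal. Each link contributes a lower-triangular block with entries $\omega_l/\omega_{l'}$, and the remaining blocks equal $1$. The Frobenius norm of a link block is at most
$$\Big(\sum_l\omega_l^2\Big)^{1/2}\Big(\sum_l\omega_l^{-2}\Big)^{1/2}=g'+\Delta-2+1/g'\le\kappa .$$
Moreover, $e_{j_1}=b_1$ and $e_{j_{i+1}}=g'\varphi_{j_i}(e_{j_i})+b_{i+1}$. Lemma 2 proves the first bound.

For constant data, place a chain of length $\lceil n/2\rceil$ on the times $n,n-2,\dots$, and use link gain $\kappa-1/\kappa$. Each link block is
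$$\begin{pmatrix}1&0\\ \kappa-1/\kappa&1\end{pmatrix},$$
whose singular values are $\kappa$ and $1/\kappa$. Alternatively, take every $J_j=0$ and use consecutive times, which gives $K=I$ and link gain one. The better of these two constructions proves the second bound.

*(b)* Assume inductively that $\|e_j\|\le\bar R_j$ for $j<n$, so that (12) holds at these times. Rewrite (11) as
$$e_j=y_j'+w_j',\qquad y'_j=y_j+u_{j-1},\qquad w'_j=(Ku)_j-u_{j-1}.$$
The first $n$ blocks of $y'$ have norm at most $Y+\big(\sum_{1\le i<n}\varphi_i(\bar R_i)^2\big)^{1/2}$.

The map $u\mapsto w'$ has norm at most $\kappa+1$, and $w'_j$ depends only on the $u_i$ with $i\le j-2$. Truncating the input as in Appendix A.2 gives (10) with $D=2$ and $F_i=(\kappa+1)\varphi_i$. Lemma 1 yields $\|e_n\|\le\bar R_n$.

*(c)* The functions $\kappa\varphi_j$ are fixed in this limit, so $R_n^{\rm sep}(\kappa,Y)$ is fixed. The quantity $R_n^{\rm sep}(t\kappa,Y')$ is continuous in $(t,Y')$, because it is a maximum of finitely many polynomials over a compact set after writing $b=Y'\hat b$. Hence the lower bound in (a) converges to $R_n^{\rm sep}(\kappa,Y)$.

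By induction on $n$, the upper bound $\bar R_n$ has the same limit. Indeed, if the earlier $\bar R_i$ converge, then $\varphi_i(\bar R_i)=O(1/\kappa)$. The strict domain inequalities make (b) applicable for all large $\kappa$. □

### B.3 The order of the small-step bound

Take constant data with $\varepsilon=1-\theta>0$, $\nu>0$ and $\kappa\ge4$, and let $J_j=1-1/\kappa$. Summing the convolution kernel gives $\|K\|\le\kappa$. The propagator hypothesis of Theorem 4 holds with $\Lambda=1$ and $L=\lfloor\kappa/4\rfloor\ge\kappa/8$.

Apply Lemma 2 with every time active and $y=Kf$, where $f\ge0$. The error satisfies
$$e_{j+1}-e_j=\frac{\nu e_j^2/2-\varepsilon e_j}{\kappa}+f_j\ge f_j-\frac{\varepsilon^2}{2\nu\kappa}.$$
Choose $f_j=\varepsilon^2/(\nu\kappa)$ for the first $N=\lfloor4\kappa/\varepsilon\rfloor+1\le5\kappa/\varepsilon$ steps, and $f_j=0$ afterward. Then $e_N>2\varepsilon/\nu$, and the error subsequently grows without bound as the window is extended.

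With $Y=\kappa\|f\|$, this example has
$$\nu Y=\varepsilon^2\sqrt N\le\sqrt{5\kappa}\,\varepsilon^{3/2}<7\sqrt L\,(1-\theta)^{3/2}.$$
Thus the right side of (8) cannot be multiplied by $14$ in a horizon-independent statement.
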